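# One Extra Layer Suffices for Steiner Tree Packing in Large Switchboxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-layer switchbox routing asks for node disjoint Steiner trees in a 3D grid graph. We show that in large switchboxes a linear program determines the necessary number of layers up to one. Let $k\ge2$, and let the shorter side of the box be at least a fixed power of $k$. If the trees can be packed fractionally into $k$ crossed layers, then they can be packed integrally into $k+1$ crossed layers of the same grid. Nets may have any number of terminals, and the routing is found in expected polynomial time. For every $k\ge 2$ the extra layer is sometimes necessary, even if a small fraction of empty tracks may be inserted. For aligned layers, any positive fraction of empty tracks replaces it once the box is large enough. As consequences, every sufficiently large switchbox that is solvable in the knock-knee model is solvable in three crossed layers, and every sufficiently large square switchbox is solvable in four. Both numbers are best possible.

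## 1 Introduction

The switchbox case of the Steiner tree packing problem (STPP) reads:

> *Given a grid graph $G$ with $n$ columns and $w\le n$ rows, and disjoint sets of terminals on its four sides, called* nets*, connect each net by a tree in a stack of $k$ copies of $G$ so that no two trees share a node.*

Rows and columns are called *tracks*. We use connectors as in Hoàng and Koch [10]. Each of the $2n+2w$ track ends carries at most one terminal. The terminal lies outside the grid and is joined to all copies of the end node, which we call its *foot*. Every net has at least two terminals. The *length* of a routing is its number of edges, counting vias but not connectors. Three models will be considered:

**$k$ crossed layers:** Every layer is a full copy of $G$. Corresponding nodes of consecutive layers are joined by vias.

**$k$ aligned layers:** The same, except that the layers alternately contain only horizontal and only vertical edges.

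**Knock-knee:** There is one layer, and the trees only have to be edge disjoint.

Hoàng and Koch [10] solve benchmark instances in all three models by integer programming. They find the LP relaxation very strong for aligned layers and weaker for crossed layers. They also find that the two classical instances that do not fit into two aligned layers fit into three. This raises the question of how many layers can separate the relaxation from an actual routing.

Earlier work bounds the number of layers in three ways.

The first is to assign layers to a given knock-knee layout. Four crossed layers always suffice for this [5], while deciding whether three suffice is NP-complete [13]. Stretching the area by a factor of $4/3$ permits three layers, and a factor of $2$ permits two, see [7]. For two-terminal channel problems, three layers are possible in essentially optimal area [12]. Finding a knock-knee layout of a switchbox is itself NP-hard, already for nets with three terminals [9].

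The second concerns channels of density $d$. In [3] these are routed in $k$ layers with $d/(k-1)+O(\sqrt{d/k}+1)$ tracks for two-terminal nets, and with $d/(k-2)+O(\sqrt{d/k}+1)$ tracks in general. This loss of one or two layers is the closest precedent for our main theorem that we know of.

The third uses only the shape of the box. Boros, Recski and Wettl [4] show that $O(n/w)$ crossed layers always suffice. Szeszlér [16] obtains $2\lceil n/w\rceil+4$, even for aligned layers. A cut argument shows that about $n/w+1$ layers can be necessary.

We prove the following, for $k\ge2$ and nets of arbitrary size.

- If $w\ge k^{O(1)}$, a fractional tree packing in $k$ crossed layers can be rounded to a routing in $k+1$ crossed layers, without adding a track (Theorem 1). For fixed $k$ and switchboxes of any size, one can in expected polynomial time either route in $k+1$ layers or show that $k$ layers are too few (Corollary 1).
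- The extra layer cannot be avoided, even by inserting a fraction $1/(30k^2)$ of empty tracks (Theorem 2).
- For aligned layers and $w\ge(k/\varepsilon)^{O(1)}$, a fraction $\varepsilon$ of empty tracks does make a fractionally solvable instance solvable (Theorem 3).
- If $w$ exceeds an absolute constant, solvability in the knock-knee model implies solvability in three crossed layers (Corollary 2).
- If $w\ge(2n/w)^{O(1)}$, then $\lceil n/w\rceil+3$ crossed layers always suffice. For large square boxes the worst case is exactly four (Theorem 4).

The hidden constants are large, so the existence results do not cover the benchmarks of [10].

Several tools are borrowed: randomized rounding [15], randomly shifted grids [1], the algorithmic local lemma [14], and random intermediate destinations [17]. Working in blocks with a few spare tracks is familiar from [2, 3]. What makes a single spare layer enough is to keep horizontal and vertical wires in two stacks, which grow towards each other and may share one layer.

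## 2 Linear programming models

### 2.1 Tree formulation

For a net $\nu$, let $\mathcal S_\nu$ be the set of trees in the planar grid $G$ that contain all feet of $\nu$. We use the following column formulation, cf. [11]:

$$\min\ \sum_\nu\sum_{S\in\mathcal S_\nu}|E(S)|\,\lambda_{\nu,S}$$

$$\sum_{S\in\mathcal S_\nu}\lambda_{\nu,S}=1\quad\text{for all nets }\nu,\qquad\lambda\ge0, \tag{1}$$

$$\sum_\nu\ \sum_{S\in\mathcal S_\nu:\,p\in S}\lambda_{\nu,S}\le k\quad\text{for all nodes }p\text{ of }G. \tag{2}$$

A solution of (1) is a *fractional packing*. It defines a random tree for each net, and its objective value is its *length*. The *load* of a node or edge is the expected number of trees that contain it.

Projecting a routing in $k$ crossed layers onto $G$ gives a solution of (1) and (2) of no greater length. A routing in $a$ horizontal and $b$ vertical aligned layers projects to a packing with

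$$\text{load}\le a\text{ on horizontal edges},\qquad\text{load}\le b\text{ on vertical edges}. \tag{3}$$

If $w\ge2$ and all edge loads are at most $\kappa$, then all node loads are at most $4\kappa+1$.

The pricing problem for (1) and (2) is a Steiner tree problem with nonnegative node weights, in a planar graph with all terminals on the outer face. After moving each node weight to the entering arcs, it is solved in polynomial time by the send-and-split method [6]. Hence the ellipsoid method [8] either finds an optimal solution of polynomial support or detects infeasibility, in polynomial time.

For a rectangle $W$ of nodes, let $h(W)$ be the total load of the horizontal edges inside $W$, divided by $|W|$. Define $v(W)$ in the same way for vertical edges. A forest has no more edges than nodes, so (2) implies

$$h(W)+v(W)\le k. \tag{4}$$

### 2.2 Comparison with the flow formulation

Placing each random tree in a uniformly random layer turns a solution of (1) and (2) into a solution of the relaxed multicommodity flow formulation of [10] for $k$ crossed layers. Our lower bound therefore applies to that formulation too.

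For two-terminal nets the converse holds as well. Decomposing the flows into paths and projecting them gives (2) in the crossed model and (3) in the aligned model. For larger nets, our upper bounds are claimed only for the tree formulation.

## 3 Rounding

In this section we fix a fractional packing of length $L$ with node loads at most $k$. Put

$$B=\lfloor w^{1/30}\rfloor,\qquad c=B^3,\qquad D=B^6,\qquad\delta=k/B.$$

We assume $B\ge C_0k^2$ for a sufficiently large absolute constant $C_0$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Divide the columns into *strips* of $c$ or $c+1$ consecutive tracks. Group the strips into *bands* of between $D$ and $2D$ consecutive strips. Do the same for the rows. A column strip and a row strip meet in a *cell*. A column band and a row band meet in a *zone*. Every track end without a terminal receives a dummy terminal, which forms a net of its own and is discarded at the end.

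### 3.1 Plans

A *plan* consists of a set of *marked* cells and a family of *wires*, each belonging to a net, such that:

- Every wire runs straight along one strip. It joins two marked cells, or it joins a terminal of that strip to a marked cell.
- Every terminal is the end of exactly one wire, and this wire belongs to its net.
- The wires of each net, viewed as edges between their ends, form a connected graph.

The *traffic* of a side of a cell is the number of wires that cross it. The *horizontal traffic* of a zone is the largest traffic of a left or right side of one of its cells. Its *vertical traffic* is defined likewise.

**Proposition 1** *A plan with the following properties can be found in expected polynomial time.*

*(P1) Every zone contains at most $B$ marked cells.*

*(P2) For every zone there are $\sigma\in[0,1]$ and a rectangle $W$ with at most $w/B$ rows and at most $w/B$ columns, such that the horizontal traffic $H$ and the vertical traffic $V$ of the zone satisfy*

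$$H\le c\big(\sigma h(W)+1-\sigma+O(\delta)\big),\qquad V\le c\big(\sigma v(W)+1-\sigma+O(\delta)\big).$$

*(P3) The total traffic $T$ of all sides satisfies $(c+1)T\le L+O(\delta)nw$.*

The proof is in Appendix A. By (4) and (P2), we have $H,V=O(kc)$, and hence $H,V\le B^4$.

### 3.2 Routing inside a zone

A *slot* of a strip is a pair consisting of one of its tracks and a layer. A *slot system* gives each strip an ordered list of distinct slots. The list must begin with one slot on each track that carries terminals, dummy terminals included.

A cell *carries* $(H,V)$ if, for all $H'\le H$ and $V'\le V$, the part of the 3D grid over the cell contains the following:

- Node disjoint paths, one for each of the first $H'$ slots of its row strip and one for each of the first $V'$ slots of its column strip. Each path joins the two end nodes of its slot in the cell.
- If $H',V'\ge1$, a further path, the *bridge*, which joins horizontal path number $H'$ to vertical path number $V'$ and meets no other path.

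Thus a cell only has to be able to connect the tops of two stacks. The next lemma shows that this is enough.

**Lemma 1** *Let a slot system and a plan as in Proposition 1 be given. Suppose that in every zone, with traffic $H$ and $V$, all cells carry $(H+1,V+1)$. Then the nets have a node disjoint routing. It is contained in a union of $T+O(nw/c^2)$ paths across single cells, one further edge per path, and at most one bridge per cell.*

*Proof:* Call a strip *active* in a zone if it contains a marked cell of that zone. In an inactive strip, all wires pass straight through the zone.

On each cell side that lies on a zone boundary, number the crossing wires $1,2,\dots$. At the border of the box, use the numbering given by the slots of the terminals. On the two ends of a strip that is inactive in a zone, use the same numbering. These rules are consistent. Indeed, every strip contains a marked cell, so the numberings at its two borders are never tied to each other.

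Fix a zone. An *entry* is a crossing of its boundary by a wire in an active strip. There are at most $4B\cdot B^4$ entries. Delete the wires of the active strips inside the zone. We reconnect all entries of each net as follows.

Give every entry on the left side a private inactive column strip in the left half of the zone. Among the entries of one row strip, higher numbers receive strips further to the left. Treat the other three sides symmetrically. In addition, give each net that has an entry one private inactive row strip and one private inactive column strip. At most $8B^5$ strips are needed. Each half of the zone has at least $\lfloor D/2\rfloor-B$ inactive strips, so all private strips can be chosen distinct.

Prolong each entry along its own strip, keeping its number, up to and including the cell where it meets its private strip. In each private strip add one wire. It runs through all cells of that strip in the zone, does not leave the zone, and is numbered directly after the wires passing through.

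In every cell the horizontal wires are now numbered $1,\dots,H'$ with $H'\le H+1$. The vertical wires are numbered $1,\dots,V'$ with $V'\le V+1$. Realize them by the paths that the cell provides, and join consecutive paths of a wire by the edge between the two cells. Use the bridge in two kinds of cells:

(i) where an entry meets its private strip;

(ii) where two private strips of the same net meet.

An added wire has the highest number in its strip. In case (i) the entry has the highest number too, because all higher entries have already stopped. So each bridge joins the intended wires. All entries of a net become connected through its private row strip and column strip, and different nets remain disjoint.

Each time a path of the plan visits a zone, it either passes along an inactive strip, or it enters and leaves through entries. Hence the terminals of every net are connected, and we may select a tree for it.

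Finally, an inactive strip gains at most one path per cell. The active strips of a zone contain at most $2B\cdot2D\cdot B^4\le D^2$ paths in total. This is $O(1)$ additional paths per cell on average, and there are at most $nw/c^2$ cells. □

### 3.3 Routing inside a cell

Consider $K\ge2$ crossed layers. Number the tracks of each strip consecutively, starting at $-\lfloor c/2\rfloor$. Order them so that the positive tracks $1,2,3,\dots$ come first. A row strip lists its slots in this order in layer $1$, then in layer $2$, and so on. A column strip does the same in layers $K,K-1,\dots$.

**Lemma 2** *With this slot system, a cell carries $(H,V)$ if*

*(a) $\lceil H/c\rceil+\lceil V/c\rceil\le K$, or*

*(b) $H+V\le(K-1+\eta)c$, where $0\le\eta\le1/5$.*

*In case (b), the paths and the bridge have $O(\eta^2c^2+K)$ edges more than straight paths would have.*

*Proof:* Both conditions are monotone, so it suffices to route exactly $H$ horizontal and $V$ vertical paths.

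Suppose first that no layer holds slots of both kinds of paths. This is always so in case (a). Then we use straight paths. The layers strictly between the last horizontal path and the last vertical path are empty, so a sequence of vias forms the bridge.

Otherwise, suppose that the horizontal paths fill $u$ layers and have $r\ge1$ slots in the next layer. Similarly, suppose that the vertical paths fill $u'$ layers and have $s\ge1$ slots in the next. Since a layer is shared, $u+u'\ge K-1$. Since $H+V\ge(u+u')c+r+s$, condition (b) gives

$$u+u'=K-1,\qquad q:=r+s\le\eta c.$$

So exactly one layer $z$ is shared. Its horizontal slots are rows $1,\dots,r$, and its vertical slots are columns $1,\dots,s$. By exchanging rows with columns and reversing the layers if necessary, we may assume $z<K$. Then layer $z+1$ has a vertical path in every column.

Start with straight paths and make four changes. Points are written as (column, row).

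1. For $q<x\le q+s$, the path in column $x$ of layer $z+1$ descends to layer $z$ in row $-q-1$. It returns in row $r+q+2$.
2. For $1\le x\le q$, the path in column $x$ of layer $z+1$ makes, within that layer, the detour
$$(x,-x),\quad(x+s,-x),\quad(x+s,\,r+1+x),\quad(x,\,r+1+x).$$
3. For $1\le x\le s$, the path in column $x$ of layer $z$ ascends to layer $z+1$ in row $0$. It returns in row $r+1$.
4. For $1\le y\le r$, the path in row $y$ of layer $z$ makes, within that layer, the detour
$$(s+y,\,y),\quad(s+y,\,y-r-q-2),\quad(2q+1-y,\,y-r-q-2),\quad(2q+1-y,\,y).$$

The paths of step 2 are disjoint. In the two rows where path $x$ runs horizontally, the paths $x'>x$ are in columns beyond $x+s$, and the paths $x'<x$ are in their original columns. These detours use the columns $q+1,\dots,q+s$ only in rows $-q,\dots,r+q+1$, which step 1 has vacated. In turn they vacate $[1,s]\times[0,r+1]$ in layer $z+1$, which is the space that step 3 uses.

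Step 3 vacates $[1,s]\times[1,r]$ in layer $z$, so the horizontal paths can pass there. The detours of step 4 are nested U-shapes to the right of column $s$. They go around the rectangle $[q+1,q+s]\times[-q-1,r+q+2]$, which step 1 occupies in layer $z$.

Thus all paths are disjoint. All coordinates above have absolute value at most $2q+2<c/2-1$, so the changes lie strictly inside the cell. They add $O(q^2)$ edges. The edge from $(s,r)$ to $(s,r+1)$ in layer $z$ is a bridge. □

For aligned layers, a strip uses only the layers of its own direction. In each of these layers we *reserve* one track of the strip, and we take the remaining tracks as slots.

**Lemma 3** *With at least one aligned layer of each direction, a cell carries $(H,V)$ whenever its row strip has at least $H$ slots and its column strip has at least $V$ slots. The order of the slots is irrelevant.*

*Proof:* Use straight paths. The reserved tracks of consecutive layers are perpendicular, so they are joined by a via where they cross. Hence the reserved tracks form a connected set that avoids all paths. Every path is joined by a via to the reserved track of a neighbouring layer. This yields the bridge. □

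## 4 Results

Below, $C$ is a sufficiently large absolute constant and $0<\varepsilon\le1/2$. For $k\ge2$, the condition $w\ge(k/\varepsilon)^C$ implies the assumption of Section 3, even for node loads $O(k)$. It also makes $\delta/\varepsilon$ as small a constant as we need.

### 4.1 Results for the crossed-layer model

**Theorem 1** *Let $k\ge2$ be an integer and let $w\ge(k/\varepsilon)^C$. Given a fractional packing of length $L$ with node loads at most $k$, one can find in expected polynomial time a routing in $k+1$ crossed layers of the same grid, of length at most $L+\varepsilon nw$.*

*Proof:* Take a plan from Proposition 1. By (P2) and (4), every zone satisfies

$$(H+1)+(V+1)\le c\big(\sigma k+2(1-\sigma)+O(\delta)\big)\le c\big(k+O(\delta)\big).$$

So Lemma 2(b) applies with $K=k+1$ and $\eta=O(\delta)$, and Lemma 1 gives a routing. Both constructions take polynomial time. The length is at most

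$$(c+1)T+\frac{nw}{c^2}\,O(c+\delta^2c^2+k).$$

By (P3), this is at most $L+O(\delta)nw$. □

**Corollary 1** *Fix $k\ge2$ and $\varepsilon$. There is an algorithm with expected polynomial running time that, for a switchbox of any size, does one of two things. Either it correctly reports that no routing in $k$ crossed layers exists, or it returns a routing in $k+1$ crossed layers. The returned routing is at most $\varepsilon nw$ longer than any routing in $k$ layers.*

*Proof:* If $w\ge(k/\varepsilon)^C$, solve the LP of Section 2.1 and, if it is feasible, apply Theorem 1.

Otherwise $kw$ is bounded, and we solve the problem exactly by dynamic programming over the columns. A state records which net, if any, uses each of the $kw$ nodes of a column, and which of these nodes are already connected to each other. There are polynomially many states. □

The relaxation does not see that a wire blocks its layer for every wire that has to cross it. This is also the reason for the denominator $k-1$ in [3]. It makes the extra layer necessary.

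**Theorem 2** *For every integer $k\ge2$ there are switchboxes with two-terminal nets and arbitrarily large $w$ that have a fractional packing with node loads at most $k-1/(9k)$, but no routing in $k$ crossed layers. No such routing exists even after inserting up to $n/(30k^2)$ empty columns and $w/(30k^2)$ empty rows.*

*Proof:* Let $w$ be a large multiple of $8k$. Put

$$d=\Big(k-\frac12-\frac1{8k}\Big)w,\qquad\ell=60k^2d,\qquad n=4d+2\ell.$$

Group the columns into consecutive pairs, and place terminals only on the first column of a pair. There are $d$ *long* nets. They match the top ends of the first $d$ pairs with the top ends of the last $d$ pairs. Each of the $\ell$ middle pairs has a *short* net, which joins its top end to its bottom end.

For the fractional packing, each vertical run uses either column of its pair with probability $1/2$, and reaches that column along the top or bottom row. Each long net runs horizontally in a uniformly random row among $2,\dots,w-1$. The node loads are at most $1$ in rows $1$ and $w$. Elsewhere they are at most $d/(w-2)+1/2$, which is at most $k-1/(9k)$ for large $w$.

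Now suppose that a routing in $k$ layers exists after the insertions. Each long net uses at least $2\ell$ nodes. By planarity, the projection of a short net meets the projections of all $d$ long nets. Over each of its nodes lie at most $k-1$ other nets. So a short net uses at least $d/(k-1)$ nodes. The total number of used nodes is at least

$$2\ell d\,\frac{2k-1}{2k-2}=2\ell w\Big(k+\frac1{4(k-1)}-\frac{2k-1}{16k(k-1)}\Big)>2\ell w\Big(k+\frac1{8k}\Big).$$

With $\zeta=1/(30k^2)$ we have $n=2\ell(1+\zeta)$. So the grid has at most $2\ell wk(1+\zeta)^3<2\ell w\,(k+1/(8k))$ nodes, a contradiction. □

### 4.2 Results for the aligned-layer model

For aligned layers, the gap of Theorem 2 does not occur.

**Theorem 3** *Let $a,b\ge1$ be integers with $|a-b|\le1$, let $k=a+b$, and let $w\ge(k/\varepsilon)^C$. Given a fractional packing that satisfies (3), one can find in expected polynomial time*

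*(i) a routing in $a$ horizontal and $b$ vertical aligned layers, after inserting at most $\varepsilon n$ empty columns and $\varepsilon w$ empty rows;*

*(ii) a routing in $a+1$ horizontal and $b+1$ vertical aligned layers of the original grid.*

*Proof:* The node loads are $O(k)$, so Proposition 1 applies. As $a,b\ge1$, property (P2) gives

$$H+1\le(a+O(\delta))c,\qquad V+1\le(b+O(\delta))c.$$

(i) Insert $\lfloor\varepsilon c\rfloor$ empty tracks into every strip, and reserve one of them in all layers. A row strip then has at least $a(c+\lfloor\varepsilon c\rfloor-1)\ge H+1$ slots.

(ii) Each direction has at least two layers. Reserve different tracks in two of them. A row strip then has at least $(a+1)(c-1)\ge H+1$ slots.

The column strips are treated in the same way. In both cases every original track has a slot, so the slots can be ordered to form a slot system. Lemmas 3 and 1 finish the proof. □

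### 4.3 Results for the knock-knee model

**Corollary 2** *Suppose that a switchbox is solvable in the knock-knee model. If $w\ge4^C$, it is solvable in three crossed layers. If $w\ge(2/\varepsilon)^C$, it is solvable in two aligned layers after inserting at most $\varepsilon n$ empty columns and $\varepsilon w$ empty rows.*

*For all $n\ge w\ge2$, some switchbox is solvable in the knock-knee model but not in two crossed layers.*

*Proof:* Prune the trees until all their leaves are terminals. A tree then uses at least two of the at most four edges at each of its grid nodes, connectors included. So the node loads are at most $2$ and the edge loads are at most $1$. Apply Theorems 1 and 3.

For the last claim, join the two ends of every row except the bottom row $1$. Join the two ends of every column except column $n$. Add a net $A$ from the left end of row $1$ to the top end of column $n$. Add one more net on the two remaining track ends. This instance has a knock-knee routing, with a single knock-knee at $(n,1)$.

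Shortest paths for all nets use $(w-1)n+(n-1)w+(n+w-1)+1=2nw$ nodes. So a routing in two layers has no room for a via. But the terminals of $A$, of column $1$ and of row $w$ interleave pairwise on the boundary. These three nets would need three different layers. □

This does not conflict with [13], where the layout is given and may not be rerouted.

### 4.4 Results for arbitrary nets

**Theorem 4** *Every switchbox with $w\ge(2n/w)^C$ is solvable in $\lceil n/w\rceil+3$ crossed layers. In particular, four layers suffice for all sufficiently large square switchboxes. For every $n\ge3$, some $n\times n$ switchbox is not solvable in three.*

*Proof:* We construct fractional packings by joining the terminals of a net to a random hub, and selecting a tree in the union of the paths. We bound the loads by summing over all track ends. The node loads will be $O(n/w)$, so Proposition 1 applies.

*Case $n>w$.* The hub is $(\lceil n/2\rceil,Y)$, where $Y$ is a uniformly random row. A top or bottom terminal runs vertically to row $Y$ and then to the hub. A left or right terminal runs along its row to a uniformly random column among the $\lfloor w/2\rfloor$ nearest ones. From there it runs vertically to row $Y$ and then to the hub.

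Consider a horizontal edge between columns $x$ and $x+1$. It gets load at most $1$ from the left and right terminals, and at most $2\min(x,n-x)/w$ from the others. A vertical edge between rows $y$ and $y+1$ gets load at most $1$ from the top and bottom terminals. In the outer $\lfloor w/2\rfloor$ columns on either side, it gets in addition at most

$$\frac{2y(w-y)}{w\lfloor w/2\rfloor}\le1+O(1/w).$$

In these outer columns the horizontal load is at most $2$. Adding, for each node, the loads of the edge to its right and the edge above it, we obtain

$$h(W)+v(W)\le\max(4,\ n/w+2)+O(1/w)\le\lceil n/w\rceil+2+O(1/w).$$

Now apply (P2), Lemma 2(b) with $K=\lceil n/w\rceil+3$, and Lemma 1.

*Case $n=w$.* Let $\rho=1/200$ and $\gamma=10^{-5}$. We mix two patterns.

With probability $1-\gamma$, a net takes a uniformly random hub. Each terminal runs along its own track and reaches the hub with at most one bend. This puts load at most

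$$(1-\gamma)\Big(1+4\,\frac xn\Big(1-\frac xn\Big)\Big)$$

on a horizontal edge between columns $x$ and $x+1$. The symmetric bound holds for vertical edges.

With probability $\gamma$, the net picks $t$ uniformly from $\{1,\dots,\lfloor\rho n\rfloor\}$. It takes the two rows and the two columns numbered $t$ and $n+1-t$. Each terminal runs straight inward until it meets one of them. This pattern stays in the *rim*, which consists of the outer $\lfloor\rho n\rfloor$ tracks on each side. There are at most $2n$ nets, so the pattern adds at most $\gamma(2n/\lfloor\rho n\rfloor+1)\le0.005$ to the load of an edge.

Consider a zone and its rectangle $W$ from (P2). If $W$ misses the rim, then $h(W),v(W)\le2(1-\gamma)$. Hence $H+1,V+1\le2c$, and Lemma 2(a) applies with $K=4$.

If $W$ meets the rim, it lies within $2\rho n$ tracks of one side. Then

$$h(W)+v(W)\le(1+8\rho)+2+0.01=3.05,$$

and Lemma 2(b) applies with $K=4$ and $\eta=1/5$. So Lemma 1 gives a routing in four layers.

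*Lower bound.* Pair each track end with its mirror image in the centre of the box. The terminals of the resulting $2n$ nets interleave pairwise. Shortest paths use

$$2\sum_{i=1}^n\big(n+|n+1-2i|\big)\ge3n^2-1$$

nodes. So in three layers at most one net has a via. The other $2n-1\ge5$ nets would need pairwise different layers. □

## 5 Conclusion and outlook

In large switchboxes, the tree relaxation is wrong by at most one crossed layer, and this error does occur. For aligned layers it is wrong only by a vanishing fraction of the tracks. This is an asymptotic counterpart, concerning feasibility, of the difference between the two models observed in [10].

Several questions remain. We have made no attempt to reduce the size threshold. Are three crossed layers enough for every knock-knee solvable switchbox, however small? Does Theorem 1 hold for the flow formulation when nets have more than two terminals? Finally, the proof needs the terminals on the boundary. It would be valuable to know which general routing problems admit a similar bound.

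## A Proof of Proposition 1

We shrink the fractional packing slightly and snap each tree to its own randomly shifted coarse grid. This averages the loads and makes bends rare. The frame freed by the shrinking is used to reconnect the terminals. Long trees are first cut into pieces, so that no bound on $n$ is needed.

Put

$$m=B^{16},\qquad F=B^{25}=cmD,\qquad\Lambda=w^2.$$

Number the column strips $1,\dots,P$ and the row strips $1,\dots,Q$. Then $P,Q\ge BF$. The first $F$ and the last $F$ strips of each direction are *frame strips*. *Gap $i$* is the line between strips $i$ and $i+1$, and the two borders count as gaps too.

We use two standard facts.

- *Chernoff bound.* Let $S$ be a sum of independent variables in $[0,5]$, with mean $\mu$. Then $\Pr[S>\mu+t]\le\exp\big(-t^2/(10(\mu+t))\big)$ for $t>0$.
- *Local lemma* [14]. Let finitely many events be determined by independent variables. Suppose that each has probability at most $p$ and shares variables with at most $d\ge1$ others, where $ep(d+1)\le1$. Then resampling finds an outcome that avoids all events. The expected number of resamplings is at most the number of events.

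### A.1 Snapping

Let $\bar x$ be the number of the strip that contains column $x$. If $x$ is the $r$-th column of a strip of width $c'$, put $\psi_0(x)=\bar x+(r-1)/c'$. Let $\psi(x)$ be the image of $\psi_0(x)$ under the increasing affine map from $[1,P+1]$ onto $[F+m+1,\,P-F+1]$. Then $-F\le\psi-\psi_0\le F+m$, and

$$\frac{1-O(1/B)}c\le\psi(x+1)-\psi(x)\le\frac1c. \tag{5}$$

For $\theta$ uniform in $[0,m)$, define the random map

$$f(x)=\Big\lfloor\max\{\xi\in\theta+m\mathbb Z:\ \xi\le\psi(x)\}\Big\rfloor.$$

It is nondecreasing, and all its values are congruent to $\lfloor\theta\rfloor$ modulo $m$. In particular, $\Pr[f(x)=i]\le1/m$. From $\psi(x)-m-1<f(x)\le\psi(x)$ we get

$$F<f(x)\le P-F,\qquad|f(x)-\bar x|\le F+m. \tag{6}$$

Let $\xi_i$ be the point of $\theta+m\mathbb Z$ in $[i+1,i+1+m)$. It is uniformly distributed in that interval, and

$$f(x)\le i<f(x')\iff\psi(x)<\xi_i\le\psi(x'). \tag{7}$$

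So $f(x)$ and $f(x+1)$ lie on different sides of a given gap with probability at most $1/(cm)$. Their expected difference is at most $1/c$.

For a band $I=\{i_1,\dots,i_2\}$, whose gaps are $i_1-1,\dots,i_2$, put

$$X_I=\{x:\ i_1-1\le\psi(x)\le i_2+m+2\},\qquad\alpha_I=\min_{i_1-1\le i\le i_2}\Pr[f(1)\le i<f(n)].$$

The set $X_I$ contains every column that can be mapped into $I$. It also contains every two consecutive columns whose images can be separated by a gap of $I$.

The interval defining $X_I$ has length at most $m+2D+2$. It contains $[i+1,i+1+m)$ for each gap $i$ of $I$. By (7), it therefore meets $[\psi(1),\psi(n)]$ in length at most $m\alpha_I+2D+2$. With (5), this gives

$$|X_I|\le cm\big(\alpha_I+O(1/B)\big)\le2cm\le w/B. \tag{8}$$

If $I$ contains a frame strip, then $\alpha_I=0$ by (6).

For the rows, define $\bar y$, the random map $g$, and $Y_J$ and $\beta_J$ in the same way.

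### A.2 The random plan

All random choices below are independent.

**Pieces.** Form $\lfloor n/\Lambda\rfloor$ consecutive blocks of $\Lambda$ columns. Every real net picks a uniformly random *cut column* in each block. Its cut columns divide $G$ into *slabs*, and consecutive slabs share their cut column. Keep the slabs that meet the *span* of the net, which is the smallest interval of columns containing its feet.

For each kept slab, draw a tree from the distribution of the net. Intersect the tree with the slab, and add in full each cut column of the slab that the tree meets. The result is a *piece*.

A piece contains all feet of the net in its slab. It is connected, because a path that leaves the slab can only return through the same cut column. Two consecutive pieces both contain their common cut column, because that column lies in the span.

By (2), the probabilities that the trees of the nets meet a given column sum to at most $kw$. Hence

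$$\mathbb E[\text{number of pieces to which a given column is added}]\le2kw/\Lambda=2k/w. \tag{9}$$

An edge outside the cut columns lies in exactly one slab. So the expected number of pieces that contain a given edge is at most its load plus $2k/w$.

**Images.** Each piece draws its own maps $f$ and $g$. For each of its nodes $(x,y)$, mark the cell $(f(x),g(y))$. Each of its edges is mapped to the straight segment between the images of its ends.

**Links.** For consecutive pieces with common cut column $x$, join the two images of $(x,1)$ by a horizontal and a vertical segment. Mark the corner.

**Leads.** Assign each real terminal to the first piece of its net whose slab contains its foot, and use the maps of that piece. A bottom terminal in column $x$ picks $Z$ uniformly from $\{1,\dots,F\}$. Its *lead* consists of three segments,

$$\text{terminal}\ \to\ (\bar x,Z)\ \to\ (f(x),Z)\ \to\ (f(x),g(1)).$$

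Mark both corners. The other sides are treated symmetrically, with $Z$ counted from the respective border. A dummy terminal receives only the first segment and its marked end.

**Wires.** Discard segments of length zero. The first segments of the leads and the segments of the links become wires. For each piece, take its edge images together with the second and third segments of its leads. Cut them at all marked cells and remove duplicates. The resulting wires of one piece cross each cell side at most once.

The wires of each net are connected, so we have a plan.

By (6), everything produced by a piece lies within $F+m$ column strips of its slab. Likewise, a link lies within $F+m$ column strips of its cut column. Fewer than $\Lambda$ columns are this close to a given zone. Therefore

$$\text{at most three pieces and two links of each net can affect a given zone.} \tag{10}$$

### A.3 Expected traffic

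Fix a zone $I\times J$. Put $W=X_I\times Y_J$, $\alpha=\alpha_I$, $\beta=\beta_J$ and $\sigma=\alpha\beta$. If $W$ is empty, then $\sigma=0$, no edge image contributes, and any single node can serve as the rectangle in (P2).

We estimate the vertical traffic. The horizontal traffic is estimated in the same way. Consider the side in column strip $i\in I$ on a gap $j$ of $J$. Put $\tau=\min(j,\,Q-j,\,F)/F$. There are five contributions to its expected traffic.

*(i) First segments.* Only the top and bottom terminals of strip $i$ contribute. Together they give at most $(c+1)(1-\tau)$.

*(ii) Second segments.* These come from left or right terminals, and they occur only if $i$ is a frame strip. The terminal of row $y$ on the relevant side uses strip $i$ with probability $1/F$. It then crosses gap $j$ if exactly one of $\bar y$ and $g(y)$ is at most $j$.

By linearity of expectation, we may compute with one common map $g$ for all terminals. Both $\bar y$ and $g(y)$ are nondecreasing in $y$. So either all crossing rows satisfy $\bar y\le j<g(y)$, or all satisfy $g(y)\le j<\bar y$. By (6), they lie in at most $F+m$ strips. If $j\le F$, only the first case is possible, and they lie in at most $j$ strips. The case $Q-j\le F$ is symmetric. The contribution is therefore at most $(c+1)(\tau+m/F)$.

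*(iii) Third segments.* These come from top and bottom terminals with columns in $X_I$, and they occur only if $i$ is not a frame strip. They contribute at most

$$\frac{|X_I|}m\Big(\Pr[Z\le j]\,\Pr[g(1)>j]+\Pr[Z\le Q-j]\,\Pr[g(w)\le j]\Big).$$

We have $\Pr[g(1)>j]+\Pr[g(w)\le j]\le1-\beta$. By (6), the second product vanishes if $j\le F$, and the first vanishes if $Q-j\le F$. So the bracket is at most $\tau(1-\beta)$. By (8), the contribution is at most $c\big(\tau(1-\beta)+O(1/B)\big)$.

*(iv) Edge images.* These also occur only if $i$ is not a frame strip. Only vertical edges inside $W$ matter. The image of each crosses our side with probability at most $\frac1m\cdot\frac1{cm}$. By (4), (8) and (9), the contribution is at most

$$\frac{|W|\,\big(v(W)+2k/w\big)}{cm^2}\le c\big(\sigma v(W)+O(\delta)\big).$$

*(v) Links.* A link can affect the zone only if its cut column lies in $X_I$. By (8) and (9), the expected number of such links is at most $4cmk/w=O(\delta)$.

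If $i$ is a frame strip, then $\sigma=0$, and (i), (ii) and (v) sum to at most $c(1+O(\delta))$.

Otherwise, (i), (iii), (iv) and (v) sum to at most

$$c\big(1-\tau\beta+\sigma v(W)+O(\delta)\big).$$

If $\tau<1$, then $\beta=0$ by (6). Hence $\tau\beta=\beta\ge\sigma$. So in both cases the expected traffic of the side satisfies the bound in (P2).

Next we bound the expected total traffic. The pieces have at most $L+O(kn)$ edges in expectation, and the image of an edge crosses at most $1/c$ sides in expectation. The leads cross $O(nF)$ sides. By (9), the links cross $O(kmn/w)$ sides in expectation. Since $L\le knw$ and $cF\le w/B^2$, it follows that

$$(c+1)\,\mathbb E[T]\le L+O(\delta)nw. \tag{11}$$

### A.4 Marked cells

Keep the zone $I\times J$ fixed. Since $m>2D$, the nodes of one piece mark at most one cell of the zone. They can do so only if the piece meets $W$ and the residue classes of its maps meet $I$ and $J$. The latter event is independent of the piece and has probability at most $(2D/m)^2$.

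Every tree contains a foot, which lies on the border of $G$. So a tree that meets $W$ contains one of the at most $8cm$ border nodes of $W$. At most three slabs of a net meet $X_I$. By (2) and (9), the expected number of pieces that meet $W$ is therefore $O(kcm)$.

Together with (v), this shows that images and links mark $O(kcD^2/m)+O(\delta)=O(1)$ cells of the zone in expectation. The nets contribute independently, and by (10) each contributes at most five.

By (8), only $O(cm)$ terminals can place a corner of their lead in the zone. Each can do so only if its $Z$ falls into a fixed set of at most $2D$ values. These events are independent, and the expected number that occur is $O(cmD/F)=O(1)$.

By the Chernoff bound, the zone has more than $B$ marked cells with probability $e^{-\Omega(B)}$.

### A.5 Avoiding all deviations

Call the following events *bad*:

- a zone has more than $B$ marked cells;
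- the traffic of a side exceeds its expectation by more than $c/B$.

The traffic of a side is the sum of two parts. The first segments give a sum of independent indicators, one per terminal. By (10), the remaining wires give a sum of independent variables in $[0,5]$, one per net. Both parts have mean $O(kc)$. Applying the Chernoff bound to each part bounds the probability of the bad event by

$$\exp\!\Big(-\Omega\Big(\frac{(c/B)^2}{kc}\Big)\Big)=e^{-\Omega(B/k)}\le e^{-\Omega(\sqrt B)}.$$

As independent variables, take the cut column for each net and block, the tree and the two shifts for each net and slab number, and $Z$ for each terminal. A shift matters only through its position among polynomially many rational breakpoints, so it can be sampled efficiently.

A bad event is determined by the variables belonging to blocks, slabs and terminals within $O(\Lambda)$ columns of its location. It therefore shares variables with $O(\Lambda w)=O(w^3)$ other bad events. Since $w<(B+1)^{30}$, the local lemma applies when $B$ is large. It yields, in expected polynomial time, a plan in which no bad event occurs.

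This plan satisfies (P1) by definition of the bad events, and (P2) by Section A.3. There are $O(nw/c^2)$ sides, so

$$(c+1)T\le(c+1)\,\mathbb E[T]+O(nw/B).$$

Now (P3) follows from (11). □
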